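# Proving Termination of Normalization Functions by Counting Atoms on a Path

Claude

*Autonomous unpublished manuscript*

Paulson compared several termination proofs for Boyer and Moore's function that normalizes conditional expressions, and for a variant with nested recursion [9]. Both functions terminate for a simple reason. Follow a path through an expression and count the atoms in the tests along it. Every recursive call reduces the largest such count, because an *If* in a test puts both of its branches on one path, and normalization separates them.

Each termination proof is one induction on this count, with no algebra and no auxiliary induction. The count also bounds the depth of recursion by the size of the input. Paulson's other results about these functions follow briefly: both recursion relations are well-founded, and both functions equal his structurally recursive one.

## Contents

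1. A normalization function
2. A proof using paths
3. The same proof for nested recursion
4. The recursion relations revisited
5. Agreement with the structurally recursive function
6. Conclusions

## 1 A normalization function

*Expressions* are finite trees built from atoms $At(a)$ by the constructor $If(x,y,z)$. Call $x$ the *test* of $If(x,y,z)$, and call $y$ and $z$ its *branches*. An expression is *normal* if all its tests are atoms. Boyer and Moore's tautology checker [2] normalizes expressions by the following program, given in Paulson's notation [9]:

$$
\begin{aligned}
norm(At(a)) &= At(a)\\
norm(If(At(a),y,z)) &= If(At(a),\,norm(y),\,norm(z))\\
norm(If(If(u,v,w),y,z)) &= norm(If(u,\,If(v,y,z),\,If(w,y,z)))
\end{aligned}
$$

The third clause, the *If-If* case, copies $y$ and $z$. Induction on size therefore fails to prove termination.

The usual proofs are of two kinds. Leszczyłowski [8] shows by structural induction on $x$ that, for all $y$ and $z$, termination on $y$ and $z$ implies termination on $If(x,y,z)$. A second induction finishes the argument. Paulson's own proofs follow this plan. The other kind interprets *If* by an arithmetic formula, chosen so that a calculation shows a decrease in the *If-If* case. Examples appear at the end of the next section.

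The proof below rests on the observation that the two copies of $y$ lie in different branches, as do the two copies of $z$. No path meets both copies, so size still works if it is counted one path at a time.

## 2 A proof using paths

A *path* lists the tests met in descending from the root, through branches only, to an atom. Thus $At(a)$ has just the empty path. The paths of $If(x,y,z)$ are the lists $x,\pi$ where $\pi$ is a path of $y$ or of $z$. Each test is listed whole, however complicated it is.

The *weight* $h(x)$ is the greatest number of atoms, counting repetitions, written in a path of $x$.

**Theorem 1.** On every expression, *norm* terminates with a normal result.

**Proof.** Each path in the argument of a recursive call comes from a path in the original argument by losing atoms. Here $\pi$ is a path of $y$ or of $z$:

| case | path in the recursive call | path in the original | lost |
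|---|---|---|---|
| *If-At* | $\pi$ | $At(a),\ \pi$ | $At(a)$ |
| *If-If* | $u,\ v,\ \pi$ or $u,\ w,\ \pi$ | $If(u,v,w),\ \pi$ | $w$ or $v$ |

Every expression contains an atom, so each call has smaller weight. By induction on weight the calls return normal expressions, and then so does each clause. Q.E.D.

For later use, here is the same argument in symbols. Writing $|x|$ for the number of atoms in $x$,

$$h(At(a))=0,\qquad h(If(x,y,z))=|x|+\max(h(y),h(z)). \tag{1}$$

So an *If* is heavier than its branches, and replacing its branches by others that are no heavier cannot increase its weight. The second row of the table says

$$h(If(u,If(v,y,z),If(w,y,z)))<h(If(If(u,v,w),y,z)), \tag{2}$$

which amounts to $\max(|v|,|w|)<|v|+|w|$.

Two earlier measures deserve comparison. Both give atoms the value 1. The first is Shostak's, reported by Paulson [9]. The second is the closest to mine. It comes from Chris Hughes's Lean verification of a normalizer with the same *If-If* clause [7]; I quote it from memory.

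$$
\begin{aligned}
m(If(x,y,z))&=m(x)\,(1+m(y)+m(z))\\
s(If(x,y,z))&=2s(x)+\max(s(y),s(z))+1
\end{aligned}
$$

Each applies itself recursively to the test and multiplies the result, and the decrease is found by expanding both sides. Hughes's measure already uses a maximum to deal with copying, but its decrease comes from the coefficient 2. With coefficient 1 the two sides would be equal. The point of the table is that no multiplier is needed if a test is counted by its ordinary size: the program itself removes $v$ or $w$ from every path.

Counting also gives a better bound. A chain of recursive calls from $x$ has length at most $h(x)$, which is less than $|x|$. For example, let $L_0=At(a)$ and $L_{k+1}=If(L_k,At(a),At(a))$. For $k\ge 1$,

$$m(L_k)=3^k,\qquad s(L_k)=3\cdot 2^k-2,\qquad h(L_k)=2k-1.$$

The last bound is attained. From $L_k$ there is a chain of $k-1$ *If-If* steps followed by $k$ *If-At* steps.

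## 3 The same proof for nested recursion

Paulson's nested variant normalizes the two new branches before continuing:

$$
\begin{aligned}
norm_2(At(a)) &= At(a)\\
norm_2(If(At(a),y,z)) &= If(At(a),\,norm_2(y),\,norm_2(z))\\
norm_2(If(If(u,v,w),y,z)) &= norm_2(If(u,\,norm_2(If(v,y,z)),\,norm_2(If(w,y,z))))
\end{aligned}
$$

His termination proof in domain theory takes three structural inductions, and he reports a proof by Moore in six stages [9]. Both rely on the inner calls returning normal expressions. It is enough to know that those calls do not add weight.

**Theorem 2.** On every expression $x$, $norm_2$ terminates with a normal result no heavier than $x$.

**Proof.** By induction on $h(x)$. An atom is returned unchanged.

If $x=If(At(a),y,z)$, then $y$ and $z$ are lighter than $x$. The calls on them return normal expressions $y'$ and $z'$, no heavier than $y$ and $z$ respectively. The result $If(At(a),y',z')$ is normal, and by (1) it is no heavier than $x$.

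If $x=If(If(u,v,w),y,z)$, put $p=If(v,y,z)$ and $q=If(w,y,z)$. By (1) and (2),

$$h(p),\,h(q)\;<\;h(If(u,p,q))\;<\;h(x).$$

So the inner calls return expressions $p'$ and $q'$, no heavier than $p$ and $q$ respectively. By (1),

$$h(If(u,p',q'))\;\le\;h(If(u,p,q))\;<\;h(x).$$

So the outer call returns a normal expression lighter than $x$. Q.E.D.

Every call again reduces the weight, so $h(x)$ bounds the recursion depth of $norm_2$ too. Theorems 1 and 2 use the program equations only on defined arguments. They therefore apply to any partial functions satisfying those equations, which gives totality in Paulson's domain-theoretic sense.

The device of proving that $norm_2$ does not increase a measure is well known. Blanqui [1] uses it with $If(x,y,z)$ interpreted as $(x+1)(y+z+3)$. I recall it also, with polynomial measures, from Giesl [3] and from Larchey-Wendling and Monin [6]. The saving here is that the table replaces their polynomial inequalities.

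## 4 The recursion relations revisited

Termination is now established. Paulson also proves that two relations describing the recursive calls are well-founded.

The first has $x'\prec x$ when the clause for $norm(x)$ calls $norm(x')$. By the table, $x'\prec x$ implies $h(x')<h(x)$, so $\prec$ is well-founded.

The second relation, $\prec_2$, allows the inner calls of $norm_2$ to return any normal expressions whatever:

- An atom has no predecessors.
- The predecessors of $If(At(a),y,z)$ are $y$ and $z$.
- The predecessors of $If(If(u,v,w),y,z)$ are $If(v,y,z)$, $If(w,y,z)$, and every $If(u,v',w')$ with $v'$ and $w'$ normal.

No measure into the natural numbers decreases along $\prec_2$. When $u$ is an atom, the free choice of $v'$ gives descending chains of every finite length from one expression. A second count along paths handles this.

**Theorem 3.** The relation $\prec_2$ is well-founded.

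**Proof.** Let $e(x)$ be the greatest number of *Ifs* written in a path of $x$. Only the *Ifs* inside the listed tests count. Order the pairs $\langle e(x),h(x)\rangle$ lexicographically.

Passing from $If(At(a),y,z)$ to $y$ or $z$ reduces $h$ and does not increase $e$.

Passing from $If(If(u,v,w),y,z)$ to any predecessor reduces $e$. The paths $v,\pi$ and $w,\pi$ have fewer *Ifs* than $If(u,v,w),\pi$. A path of $If(u,v',w')$ consists of $u$ followed by atoms, so it has fewer *Ifs* than $If(u,v,w)$ alone. Q.E.D.

Both arguments are constructive, as Paulson requires. The induction rule for $\prec$ follows by course-of-values induction on $h$. The rule for $\prec_2$ follows by such an induction on $e$, with an inner one on $h$. The pair $\langle e,h\rangle$ is a version for paths of Moore's measure, which combines the number of *Ifs* in test position with size [9].

## 5 Agreement with the structurally recursive function

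From his proofs Paulson obtains a third normalizer, which is total by structural recursion:

$$
\begin{aligned}
normif(At(a),y,z)&=If(At(a),y,z)\\
normif(If(u,v,w),y,z)&=normif(u,\,normif(v,y,z),\,normif(w,y,z))\\[4pt]
norm_1(At(a))&=At(a)\\
norm_1(If(x,y,z))&=normif(x,\,norm_1(y),\,norm_1(z))
\end{aligned}
$$

Induction on weight recovers the known equalities. The step for $norm_2$ uses idempotence, as Moore's proof does.

**Theorem 4.** For every expression $x$, $norm(x)=norm_1(x)=norm_2(x)$.

**Proof.** Write $N$ for $norm_1$. Unfolding shows that $N$ satisfies the three equations for *norm*. In the third, both sides become

$$normif(u,\,normif(v,N(y),N(z)),\,normif(w,N(y),N(z))).$$

Hence $norm=N$ by induction on weight, and $N(x)$ is normal by Theorem 1. The first two equations show, by structural induction, that $N$ fixes every normal expression. Thus $N(N(x))=N(x)$.

With $p$ and $q$ as in Theorem 2, it follows that

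$$N(If(u,N(p),N(q)))=normif(u,N(p),N(q))=N(If(u,p,q))=N(If(If(u,v,w),y,z)).$$

So $N$ also satisfies the equations for $norm_2$. Every call made by $norm_2$ reduces the weight, and induction on weight gives $norm_2=N$. Q.E.D.

## 6 Conclusions

The *If-If* step enlarges an expression, but it removes atoms from every path. This fact proves that *norm* terminates. With one addition to the induction hypothesis it proves that $norm_2$ terminates, without relying on *norm* or on the normality of intermediate results.

Compared with the proofs of Leszczyłowski and Paulson, the argument dispenses with the separate inductive lemmas. Compared with Shostak's, it dispenses with the polynomials. The gain over Hughes's proof is smaller, since his calculation is already short. Here there is no coefficient to choose and nothing to expand, and the resulting bound on recursion depth is linear where his can be exponential. The proofs in this paper have not been checked by machine.

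## References

[1] F. Blanqui, Size-based termination of higher-order rewriting, *Journal of Functional Programming* **28** (2018); arXiv:1802.06603.

[2] R. Boyer and J Moore, *A Computational Logic* (Academic Press, 1979).

[3] J. Giesl, Termination of nested and mutually recursive algorithms, *Journal of Automated Reasoning* **19** (1997), pages 1–29.

[4] J.-Y. Girard, Linear logic, *Theoretical Computer Science* **50** (1987), pages 1–101.

[5] K. Hirata and T. Tsukada, A physically-realisable quantum programming language with quantum-controlled quantum channels, arXiv:2607.15873 (2026), Appendix C.6.

[6] D. Larchey-Wendling and J.-F. Monin, The Braga method: extracting certified algorithms from complex recursive schemes in Coq, in: *Proof and Computation II* (World Scientific, 2021).

[7] Lean community, `Archive.Examples.IfNormalization`, Mathlib (2023). A solution by C. Hughes and others to a challenge of K. R. M. Leino; the measure is called `normSize`.

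[8] J. Leszczyłowski, An experiment with 'Edinburgh LCF,' in: *Fifth Conference on Automated Deduction*, Springer LNCS 87 (1980), pages 170–181.

[9] L. C. Paulson, Proving termination of normalization functions for conditional expressions, Report 69, Computer Laboratory, University of Cambridge (1985); arXiv:cs/9301103.

**Acknowledgements.** The general idea of examining one choice of branches at a time is not mine. It appears in Girard's *slices* of proof nets [4], and Hirata and Tsukada weigh slices of conditionals to prove termination of a different rewriting system [5].
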